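\documentclass[11pt]{article}

\usepackage{enumitem}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}

\title{Local Distributed Mechanisms from Non-Monotone Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hirvonen and Ranjbaran showed that a distributed optimisation algorithm yields a truthful mechanism in the trusted LOCAL model, provided that the algorithm is monotone. We remove this hypothesis for all binary maximisation problems. Any deterministic $T$-round algorithm for weights in $\{0,\dots,W\}$ can be turned into a deterministic truthful mechanism that runs in $T\eps^{-1}\log(nW)\cdot\tO(\log^2 n)$ rounds and loses at most a factor $1+\eps$ on every input. The feasible sets may be arbitrary. For minimisation problems we give a transformation for weights in $[1,W]$, with an overhead that is linear in $W$.

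For locally checkable packing and covering problems, including weighted independent set, vertex cover and dominating set, we obtain deterministic truthful $(1+\eps)$-approximations in $\eps^{-1}\tO(\log^3 n)$ rounds, whatever the degrees and weights. Finally, consider packing problems with constant degrees and weights, and algorithms whose guarantee holds against a locally solvable convex relaxation. Here a constant overhead suffices for truthfulness in expectation, given a constant number of shared random bits. All of our mechanisms use the unbounded messages and local computation of the LOCAL model.
\end{abstract}

\section{Introduction}

Suppose that the nodes of a network compete for the right to transmit, and that two neighbours cannot transmit together. Each node privately knows what this right is worth to it. We could ask the nodes for bids and run a distributed algorithm for weighted independent set, but the result is only useful if the bids are honest. Myerson's Lemma~\cite{myerson} tells us when payments can ensure this. The algorithm has to be \emph{monotone}: a selected agent must remain selected when it bids more.

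Hirvonen and Ranjbaran~\cite{HR} initiated the study of such \emph{local distributed mechanisms}. Their main theorem says that in the LOCAL model the payments come for free, so that a monotone algorithm becomes a truthful mechanism with the same running time. Monotonicity is a serious restriction, however. General techniques for deterministic distributed approximation, such as ball growing and derandomisation, let the weights decide how the network is cut into pieces. An agent that raises its bid can move a cut and lose as a result. The mechanisms in~\cite{HR} are therefore built on greedy and local ratio algorithms, and their running times are at least linear in the maximum degree $\Delta$. That work asks whether the dependence on $\Delta$ can be avoided, and whether there is a \emph{price of truthfulness}: can non-monotone algorithms reach approximation ratios that monotone ones cannot?

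In this work we show that for maximisation problems they cannot, up to a factor $1+\eps$ in the ratio and a factor $\eps^{-1}\operatorname{polylog}(nW)$ in the running time.

\subsection{Our contribution}

We work in the trusted LOCAL model of~\cite{HR}, where the agents choose their bids but do not tamper with the execution. Throughout, $0<\eps\le 1$, and $\tO$ hides factors polynomial in $\log\log n$.

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:main}. It takes an arbitrary deterministic $T$-round algorithm $A$ for a binary maximisation problem with weights in $\{0,\dots,W\}$, and produces a deterministic truthful mechanism that runs in $T\eps^{-1}\log(nW)\cdot\tO(\log^2 n)$ rounds. On every input the mechanism is within a factor $1+\eps$ of $A$. In fact it is within this factor of the best solution that $A$ outputs for \emph{any} weights on the same network. The problem need not be locally checkable, and subsets of feasible sets need not be feasible. The latter point is the main difficulty: an agent that the mechanism has decided to ignore may still end up selected, and it cannot be discarded. We use the bids to compute a substitute input for $A$, in such a way that an agent influences this input only by bidding enough to be certainly selected.

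In Section~\ref{sec:packing} we give deterministic truthful $(1+\eps)$-approximations for all locally checkable packing and covering problems (Theorem~\ref{thm:scheme}). They accept real bids, and their running time depends on neither $\Delta$ nor $W$. For the three binary problems of~\cite{HR} the comparison is as follows.
\begin{center}
\begin{tabular}{l|ll|ll}
 & \multicolumn{2}{c|}{Hirvonen and Ranjbaran} & \multicolumn{2}{c}{Theorem~\ref{thm:scheme}}\\
 & ratio & rounds & ratio & rounds\\ \hline
independent set & $\Delta$ & $O(\Delta W+\log^* n)$ & $1+\eps$ & $\eps^{-1}\tO(\log^3 n)$\\
vertex cover & $2$ & $O(\Delta+\log^* n)$ & $1+\eps$ & $\eps^{-1}\tO(\log^3 n)$\\
dominating set & $1+\ln(\Delta+1)$ & $O(\Delta^3W+\log^* n)$ & $1+\eps$ & $\eps^{-1}\tO(\log^3 n)$
\end{tabular}
\end{center}
This answers the question about large degrees. The earlier mechanisms remain faster on general graphs when $\Delta$ and $W$ are small, and the first of them uses small messages. On doubling graphs, such as grids, our running time drops to $O(\eps^{-1}\log^* n)$.

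In Section~\ref{sec:min} we treat minimisation problems that are not covering problems. Any deterministic $T$-round algorithm with a finite ratio on weights $\{0,1\}$ gives a truthful $(1+\eps)$-approximation for weights in $[1,W]$, in $TW\eps^{-1}\tO(\log^3 n)$ rounds (Theorem~\ref{thm:min}). This is weaker than our result for maximisation, since it excludes zero bids and is linear in $W$.

Finally, in Section~\ref{sec:constant} we identify a setting where the overhead does not depend on $n$. Consider a locally checkable packing problem with constant $\Delta$, $W$ and $\eps$, and a $T$-round algorithm with constant ratio $\alpha$ against a locally solvable convex relaxation. We obtain an $O(T)$-round mechanism with expected ratio $(1+\eps)\alpha$ that is truthful in expectation and uses $O(1)$ shared random bits (Theorem~\ref{thm:constant}).

\subsection{Open questions}

\begin{enumerate}
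\item \emph{Constant overhead.} We prove no lower bound on the price of truthfulness. Can every $T$-round $\alpha$-approximation be replaced by an $O(T)$-round truthful $(1+\eps)\alpha$-approximation, without reference to a relaxation?
\item \emph{General minimisation.} Does Theorem~\ref{thm:min} hold with zero bids and an overhead polylogarithmic in $nW$?
\item \emph{Several parameters.} Our proofs depend on each agent having a single private value. Are there deterministic local approximation schemes that are truthful for, e.g., unit-demand bidders?
\end{enumerate}

\subsection{Related work}

The closest work is~\cite{HR}. Earlier, Hassidim, Mansour, and Vardi~\cite{HMV} designed mechanisms for specific problems in the related model of local computation algorithms. We are not aware of a previous general transformation of non-monotone LOCAL algorithms into mechanisms.

\emph{Black-box transformations} have been studied extensively in the centralised setting. Babaioff, Lavi, and Pavlov~\cite{BLP} give one for single-value auctions that loses a factor $O(\log W)$. Chawla, Immorlica, and Lucier~\cite{CIL} show that a transformation making polynomially many queries must in general lose a polynomial factor. Theorem~\ref{thm:main} is consistent with this, because our cost is communication and a node may simulate $A$ on exponentially many inputs. Lavi and Swamy~\cite{LS} obtain truthfulness in expectation from algorithms that certify an integrality gap. Section~\ref{sec:constant} is a local counterpart of their result. Evaluating an algorithm on inputs other than the bids goes back at least to Nisan and Ronen~\cite{NR}.

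Two known strengthenings of monotonicity guide our constructions. Section~\ref{sec:main} uses the \emph{loser-independence} of Chekuri and Gamzu~\cite{CG}, who showed that it makes iterated greedy packing monotone. Section~\ref{sec:packing} uses the analogous property for winners, which is the \emph{composability} of Aggarwal and Hartline~\cite{AH}.

Without incentives, Ghaffari, Kuhn, and Maus~\cite{GKM} gave $(1+\eps)$-approximations for packing and covering programs by growing balls along a network decomposition. We adopt this framework in Section~\ref{sec:main} and change the rule that selects the radius. With the decomposition of Ghaffari and Grunau~\cite{GG}, their algorithm takes $\eps^{-1}\tO(\log^3 n)$ rounds for polynomially bounded weights. This is the best general deterministic bound we know of, and Theorem~\ref{thm:scheme} attains it truthfully. Faster randomised algorithms are due to Bodlaender, Halld\'orsson, Konrad, and Kuhn~\cite{BHKK} and Chang and Li~\cite{CL}. Kuhn, Nieberg, Moscibroda, and Wattenhofer~\cite{KNMW} gave approximation schemes for graphs of bounded growth. Cutting at the cheapest of many disjoint layers, as we do in Section~\ref{sec:packing}, is a form of Baker's shifting technique~\cite{baker}.

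\section{Preliminaries}

\subsection{Local optimisation problems}

The network is a graph $G=(V,E)$ with $n\ge2$ nodes. A \emph{binary problem} specifies for each network a non-empty family of \emph{feasible} subsets of $V$. This family does not depend on the weights. For non-negative weights $b$ we write $b(S)=\sum_{v\in S}b(v)$, and $\OPT(b)$ is the largest or smallest weight of a feasible set, according to the type of the problem. A feasible $S$ is an \emph{$\alpha$-approximation} if $b(S)\ge\OPT(b)/\alpha$, respectively $b(S)\le\alpha\OPT(b)$. An algorithm for the problem must output a feasible set on every input.

A problem is \emph{$r$-checkable}, for an integer $r\ge1$, if some deterministic $r$-round verifier, given $S$, accepts at all nodes exactly when $S$ is feasible. It is \emph{locally checkable} if $r$ is a constant. A \emph{packing problem} is a maximisation problem whose feasible sets are closed under taking subsets. A \emph{covering problem} is a minimisation problem whose feasible sets are closed under taking supersets.

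\subsection{Game theory and mechanism design}

Each node $v$ is an agent with a private weight $w(v)$, and it submits a bid $b(v)$. We write $(t,b_{-v})$ for the vector $b$ with the bid of $v$ replaced by $t$. A mechanism maps the bids to a feasible set and to payments. Being selected is worth $w(v)$ in a maximisation problem and $-w(v)$ in a minimisation problem, and utility is this value minus the payment. A mechanism is \emph{truthful} if bidding $w(v)$ maximises the utility of $v$ for all $b_{-v}$. A randomised mechanism is \emph{universally truthful} if this holds for every outcome of the random bits, and \emph{truthful in expectation} if it holds for the expected utility.

An algorithm for a maximisation problem is \emph{monotone} if a selected agent stays selected when it alone raises its bid. For minimisation problems, replace raising by lowering. The \emph{critical price} of $v$ is the infimum (for minimisation, the supremum) of the bids with which it is selected. A selected agent pays (for minimisation, receives) this amount. Our starting point is the following result.

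\begin{theorem}[{\cite[Theorem 2]{HR}}]\label{thm:HR}
A deterministic monotone $t$-round algorithm for a binary problem, together with its critical prices, is a truthful mechanism that runs in $t$ rounds in the trusted LOCAL model.
\end{theorem}

The reason is that the critical price of $v$ does not depend on $b(v)$, and $v$ can find it from its radius-$t$ neighbourhood. This argument does not use local checkability. It applies equally when bids range over a bounded real interval, and when the nodes hold additional inputs that do not depend on the bids.

\subsection{Distributed computing}

In the LOCAL model~\cite{linial} nodes have distinct $O(\log n)$-bit identifiers and communicate in synchronous rounds, with no limit on message size or local computation. We assume that they know $n$, $W$, $\eps$, and the running time $T\ge1$ of any algorithm that is to be transformed.

The \emph{weak diameter} of a set is the largest distance in $G$ between two of its nodes. A \emph{$(\chi,D,k)$-decomposition} partitions $V$ into clusters of weak diameter at most $D$ and colours them with $\chi$ colours, so that distinct clusters of one colour are at distance more than $k$. A graph family is \emph{doubling} if, for all integers $t\ge1$, every ball of radius $2t$ is covered by a constant number of balls of radius $t$.

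\begin{lemma}\label{lem:decomp}
For every $k\ge2$, a $(\chi,D,k)$-decomposition can be computed deterministically
\begin{enumerate}[noitemsep,label=(\alph*)]
\item with $\chi=O(\log n)$ and $D=O(k\log n)$ in $k\cdot\tO(\log^2 n)$ rounds on all graphs, and
\item with $\chi=O(1)$ and $D=2k$ in $O(k\log^* n)$ rounds on doubling graphs.
\end{enumerate}
The bound $\chi$ does not depend on $k$.
\end{lemma}

\begin{proof}
Ghaffari and Grunau~\cite[Theorem 1.1]{GG} compute an $(O(\log n),O(\log n),1)$-decomposition in $\tO(\log^2 n)$ rounds. For (a), apply this to the graph $G^k$ that joins all nodes within distance $k$.

For (b), a ball of radius $sk$ is covered by $(2s)^{O(1)}$ balls of radius $\lfloor k/2\rfloor$, each of which is a clique in $G^k$. So $G^k$ has bounded independence, and a maximal independent set of such a graph can be found in $O(\log^* n)$ rounds~\cite{SW}. Let each node join the cluster of a nearest member of this set. The graph that joins members within distance $3k$ has constant degree, and we colour it with $O(1)$ colours in $O(\log^* n)$ rounds~\cite{linial}. One round in either virtual graph takes $O(k)$ rounds in $G$.
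\end{proof}

\subsection{Notation}

For $X\subseteq V$, let $N^t(X)$ be the set of nodes within distance $t$ of $X$. Whenever we choose a best option, ties are broken by a fixed order that does not depend on the bids. Sets are ordered by size and then lexicographically by identifiers. We often use the following consequence.
\begin{quote}
$(\ast)$ If a change of bids improves no option relative to the chosen one, then the choice stays the same.
\end{quote}

\section{Local mechanisms without monotonicity}\label{sec:main}

In this section we prove our main result. We write $A(c)$ for the set that algorithm $A$ outputs on the given network with weights $c$.

\begin{theorem}\label{thm:main}
Let $A$ be a deterministic $T$-round LOCAL algorithm for a binary maximisation problem with weights in $\{0,\dots,W\}$. There is a deterministic truthful mechanism $M$ for this problem that runs in $T\eps^{-1}\log(nW)\cdot\tO(\log^2 n)$ rounds in the trusted LOCAL model, and that satisfies
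\[
b(M(b))\;\ge\;\frac1{1+\eps}\,\max_{c\in\{0,\dots,W\}^V} b(A(c))
\]
for all bids $b\in\{0,\dots,W\}^V$. In particular, if $A$ computes an $\alpha$-approximation, then $M$ computes a $(1+\eps)\alpha$-approximation.
\end{theorem}

Call $F\subseteq V$ \emph{attainable} if $F\subseteq A(c)$ for some $c$. Whether $F\subseteq A(c)$ depends only on the restriction of $c$ to $N^T(F)$. The \emph{witness} $c_F$ of an attainable set $F$ is the lexicographically first such restriction that works. Attainability and witnesses do not depend on the bids, and they can be computed from the network on $N^{T+1}(F)$.

The mechanism selects attainable sets that are far from each other and runs $A$ on their witnesses. Standard ball growing would find these sets by enlarging a ball until the next layer adds little value. That test consults the bids in a layer which is then abandoned. Instead, we let all radii compete at once, with a discount on the larger ones.

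\subsection{Algorithm}

Let $\lambda=1+\eps$, $J=\lfloor\log_\lambda(2nW)\rfloor+1$, and $k=2T(2J+1)$. Initially all nodes are \emph{active}.
\begin{enumerate}
\item Compute a $(\chi,D,k)$-decomposition by Lemma~\ref{lem:decomp}(a), without looking at the bids.
\item Go through the colours in order. All clusters $C$ of the current colour do the following in parallel. For $0\le j\le J$, let $B_j$ be the set of active nodes in $N^{2Tj}(C)$. Choose the option with the highest score among
\begin{itemize}[noitemsep]
\item the \emph{null option}, with score $1/2$, and
\item the pairs $(j,F)$ with $F\subseteq B_j$ attainable, with score $\lambda^{-j}b(F)$.
\end{itemize}
If the null option is chosen, deactivate $B_0$. If $(j,F)$ is chosen, declare $F$ a \emph{piece} and deactivate $B_{j+1}$.
\item Let $c$ equal $c_F$ on $N^T(F)$ for every piece $F$, and $0$ elsewhere. Output $M(b)=A(c)$.
\end{enumerate}
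A pair with $j=J$ has score at most $\lambda^{-J}nW<1/2$. It is never chosen, so $B_{j+1}$ is always defined. Let $U(b)$ be the union of the pieces.

\begin{lemma}\label{lem:glue}
The input $c$ is well defined, $M(b)$ is feasible, and $U(b)\subseteq M(b)$.
\end{lemma}

\begin{proof}
We claim that distinct pieces are at distance more than $2T$. Each piece lies within distance $2TJ$ of its cluster, so two pieces of the same colour are at distance more than $k-4TJ=2T$. After a cluster $C$ chooses $(j,F)$, no node of $N^{2T(j+1)}(C)\supseteq N^{2T}(F)$ is active. Thus pieces of later colours avoid $N^{2T}(F)$.

It follows that the sets $N^T(F)$ are disjoint and $c$ is well defined. Since $c$ extends each witness, $A(c)$ contains each piece. It is feasible because it is an output of $A$.
\end{proof}

\begin{lemma}\label{lem:approx}
We have $\lambda\, b(U(b))\ge\max_{c}b(A(c))$.
\end{lemma}

\begin{proof}
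Let $g(X)$ be the largest weight of an attainable subset of $X$. If a cluster chooses the null option, then $g(B_0)\le1/2$, and so $g(B_0)=0$ because the bids are integers. If it chooses $(j,F)$, then comparing with the options of radius $j+1$ gives $\lambda^{-j}b(F)\ge\lambda^{-j-1}g(B_{j+1})$. That is, $g(B_{j+1})\le\lambda\, b(F)$.

Every node is inactive once its own cluster has been processed, and clusters of one colour deactivate disjoint sets. Hence the deactivated sets $X$ partition $V$. For any input $c$ the sets $A(c)\cap X$ are attainable, and therefore
\[
b(A(c))\le\sum_X g(X)\le\lambda\sum_{\text{pieces }F}b(F)=\lambda\, b(U(b)).\qedhere
\]
\end{proof}

The set $M(b)$ may contain agents outside $U(b)$, and we have no control over which ones. The next proof shows that this does no harm.

\begin{lemma}[monotonicity]\label{lem:mono}
The algorithm $M$ is monotone.
\end{lemma}

\begin{proof}
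Suppose $v\notin M(b)$, and let $b'=(t,b_{-v})$ with $t<b(v)$. We show that $M(b')=M(b)$. This gives $v\notin M(b')$, which is the contrapositive of monotonicity.

By Lemma~\ref{lem:glue}, $v$ is in no piece of the execution on $b$. Both executions use the same decomposition. Assume inductively that they have made the same choices before some colour. Then they have the same active nodes, so each cluster of that colour has the same options in both. The option chosen under $b$ is null or a pair $(j,F)$ with $v\notin F$, so its score is the same under $b'$. No other score increases. By $(\ast)$ the cluster makes the same choice. Thus the pieces agree, and hence so do their witnesses, the input $c$, and the output $A(c)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemmas~\ref{lem:glue} and~\ref{lem:approx} give feasibility and the bound on the weight. We have $k=O(T\eps^{-1}\log(nW))$. Step 1 takes $k\cdot\tO(\log^2 n)$ rounds. In Step 2 a leader of each cluster $C$ collects $N^k(C)$ and announces its choice and the witness. This takes $O(D+k)$ rounds per colour and $O(k\log^2 n)$ rounds in total. Step 3 takes $T$ rounds. By Lemma~\ref{lem:mono} and Theorem~\ref{thm:HR}, the critical prices make $M$ truthful within the same time bound.
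\end{proof}

\subsection{Randomisation and optimality}

If the weight guarantee is only needed in expectation, the network can be cut without looking at the bids. The following variant combines our witnesses with the approach of~\cite{BHKK}.

\begin{proposition}\label{prop:random}
For $A$ as in Theorem~\ref{thm:main}, there is a universally truthful mechanism that runs in $O(T\eps^{-1}\log n)$ rounds and satisfies the inequality of that theorem in expectation.
\end{proposition}

\begin{proof}
In any graph, $O(\eps^{-1}\log n)$ rounds suffice to sample a set $Z$ that contains each node with probability at most $\eps/2$, and whose removal leaves components of weak diameter $O(\eps^{-1}\log n)$~\cite{LinialSaks}; see also~\cite[Section 1.1]{CL}. Apply this to $G^{2T}$. Let the pieces be the heaviest attainable subsets of the components, and run Step 3. The pieces are more than $2T$ apart, so the output contains them all. Their total weight is at least $b(A(c)\setminus Z)$ for every $c$, which has expectation at least $(1-\eps/2)\,b(A(c))\ge b(A(c))/(1+\eps)$. For fixed $Z$, an unselected agent that lowers its bid changes no piece, by $(\ast)$. So Theorem~\ref{thm:HR} applies for every outcome of the random bits.
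\end{proof}

Some overhead is necessary if we want to compete with all outputs of $A$. Let $A$ be the one-round algorithm that selects a node if it has positive weight and none of its neighbours do. Every independent set is an output of $A$, so $M$ computes a $(1+\eps)$-approximation of maximum independent set. For small constant $\eps$ this takes $\Omega(\eps^{-1}\log n)$ rounds, even in expectation~\cite[Theorem 1.4]{CL}. For this guarantee and $T=1$, Proposition~\ref{prop:random} is therefore optimal, and Theorem~\ref{thm:main} is within a factor $\tO(\log^2 n)$ of optimal when $W$ is polynomial in $n$.

\section{Truthful approximation schemes for packing and covering}\label{sec:packing}

For packing and covering problems we need no algorithm to start from, and the dependence on $W$ can be removed.

\begin{theorem}\label{thm:scheme}
Every $r$-checkable packing or covering problem with real weights in $[0,W]$ has a deterministic truthful mechanism that computes a $(1+\eps)$-approximation in $r\eps^{-1}\tO(\log^3 n)$ rounds in the trusted LOCAL model. After a preprocessing phase that does not depend on the bids, it takes $O(r\eps^{-1}\log^2 n)$ rounds. On doubling graphs the total running time is $O(r\eps^{-1}\log^* n)$.
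\end{theorem}

Independent set, vertex cover and dominating set are all $1$-checkable, which gives the table in the introduction.

We first define a local optimum $\opt(X)$ for each $X\subseteq V$. In a packing problem, $\opt(X)$ is the heaviest feasible subset of $X$. In a covering problem, say that $S$ \emph{satisfies} a node $u$ if the verifier at $u$ accepts every superset of $S$, including $S$ itself. This property depends only on $S\cap N^r(u)$ and is preserved when $S$ grows. Moreover, $S$ is feasible if and only if it satisfies all nodes. Let $\opt(X)$ be the lightest set that satisfies all nodes of $X$. By our tie-breaking, $\opt(X)\subseteq N^r(X)$.

In both cases put $h(X)=b(\opt(X))$. This value is non-decreasing in every bid, and $\opt(X)$ can be computed from the $O(r)$-neighbourhood of $X$.

\begin{lemma}\label{lem:separated}
If $X_1,\dots,X_s$ are pairwise at distance more than $2r$, then $\sum_i h(X_i)\le\OPT(b)$. In a packing problem, any union of feasible sets $F_i\subseteq X_i$ is feasible.
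\end{lemma}

\begin{proof}
Consider packing. Each ball $N^r(u)$ meets at most one $X_i$, so the verifier at $u$ cannot distinguish $\bigcup_iF_i$ from one of the feasible sets $F_i$. Thus the union is feasible, and taking $F_i=\opt(X_i)$ gives the inequality. For covering, let $S^*$ be optimal. The sets $S^*\cap N^r(X_i)$ are disjoint, and the $i$th of them satisfies all nodes of $X_i$.
\end{proof}

\subsection{Algorithm}

The algorithm has an integer parameter $K$. In this section $K=\lceil2\chi/\eps\rceil$.
\begin{enumerate}
\item Compute a $(\chi,D,k)$-decomposition with $k=(8K+2)r$, without looking at the bids.
\item Each cluster $C$ has $K$ \emph{rings}
\[
R_j(C)=\{u:(4j-2)r<\dist(u,C)\le4jr\},\qquad j=1,\dots,K.
\]
All clusters, of all colours at once, choose the ring $R(C)$ with the smallest value of $h$. Let $Z=\bigcup_CR(C)$. The \emph{regions} are the connected components of the subgraph of $G^{2r}$ induced by $V\setminus Z$.
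\item For packing, output the union of $\opt(X)$ over all regions $X$. For covering, output this union together with $\bigcup_C\opt(R(C))$.
\end{enumerate}

\begin{lemma}\label{lem:rings}
The regions are pairwise at distance more than $2r$ and have weak diameter at most $D+8Kr$. In addition, $\sum_Ch(R(C))\le\chi\OPT(b)/K$.
\end{lemma}

\begin{proof}
The first claim holds by definition. Let $X$ be a region and $C$ a cluster that meets it, with $R(C)=R_j(C)$. A step of length at most $2r$ from $N^{(4j-2)r}(C)$ ends in this same set or in $R_j(C)\subseteq Z$. Hence $X\subseteq N^{(4j-2)r}(C)$, which bounds its weak diameter.

Two rings of one cluster are more than $2r$ apart. Rings of distinct clusters of the same colour are more than $k-8Kr=2r$ apart. By Lemma~\ref{lem:separated}, the values $h$ of all rings of one colour sum to at most $\OPT(b)$. The chosen rings account for at most a $1/K$ fraction of this sum. Now add over the $\chi$ colours.
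\end{proof}

\begin{lemma}\label{lem:scheme-approx}
The output $S$ is feasible and is a $(1+\eps)$-approximation.
\end{lemma}

\begin{proof}
For packing, $S$ is feasible by Lemma~\ref{lem:separated}. If $S^*$ is optimal, then all its subsets are feasible, and Lemma~\ref{lem:rings} gives
\[
b(S)\ge b(S^*\setminus Z)\ge\OPT(b)-\sum_Ch(R(C))\ge(1-\eps/2)\OPT(b)\ge\frac{\OPT(b)}{1+\eps}.
\]
For covering, every node lies in a region or in a chosen ring, so it is satisfied by $S$. The regions contribute weight at most $\OPT(b)$ by Lemma~\ref{lem:separated}. The rings contribute at most $\eps\OPT(b)/2$ by Lemma~\ref{lem:rings}.
\end{proof}

\begin{lemma}[monotonicity]\label{lem:scheme-mono}
The algorithm is monotone.
\end{lemma}

\begin{proof}
For packing, suppose that $v\in S$ raises its bid. Since $v\notin Z$, the value $h$ of every chosen ring is unchanged, and the value of no other ring decreases. By $(\ast)$ the chosen rings, and so the regions, stay the same. In the region $X$ containing $v$, the set $\opt(X)$ gains at least as much weight as any other candidate. It is chosen again, and $v$ stays selected.

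For covering, suppose that $v\notin S$ raises its bid. For each chosen ring, $\opt(R(C))$ does not contain $v$. It keeps its weight and no other set becomes lighter, so $\opt(R(C))$ and $h(R(C))$ are unchanged. Again the value of no other ring decreases, so the chosen rings and the regions stay the same. No set $\opt(X)$ of a region contains $v$, so these sets are unchanged too. Thus $v$ stays unselected, which is the contrapositive of monotonicity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scheme}}

\begin{proof}
By Lemmas~\ref{lem:scheme-approx} and~\ref{lem:scheme-mono} and Theorem~\ref{thm:HR}, it remains to bound the running time. Step 1 is the preprocessing. Clusters, rings and regions have weak diameter $O(D+k)$, so Steps 2 and 3 and the payments take $O(D+k)$ rounds. On general graphs $k=O(r\eps^{-1}\log n)$ and we use Lemma~\ref{lem:decomp}(a). On doubling graphs $k=O(r\eps^{-1})$ and we use Lemma~\ref{lem:decomp}(b).
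\end{proof}

\section{Mechanisms for general minimisation problems}\label{sec:min}

We now consider minimisation problems in which supersets of feasible sets need not be feasible. We only use one consequence of a finite approximation ratio: the algorithm finds a solution of weight zero whenever there is one.

\begin{theorem}\label{thm:min}
Suppose that a binary minimisation problem has a deterministic $T$-round algorithm $A$ with a finite approximation ratio for weights in $\{0,1\}$. Then for real weights and bids in $[1,W]$ it has a deterministic truthful mechanism that computes a $(1+\eps)$-approximation in $TW\eps^{-1}\tO(\log^3 n)$ rounds in the trusted LOCAL model.
\end{theorem}

\begin{proof}
Call $S$ \emph{sufficient} if it contains a feasible set, and let $c^S$ be $0$ on $S$ and $1$ elsewhere. Since $A$ has a finite ratio, $S$ is sufficient if and only if $A(c^S)\subseteq S$. The sufficient sets therefore form a covering problem that is $r$-checkable with $r=T$. It has the same optimum as the original problem.

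Run Steps 1 and 2 of Section~\ref{sec:packing} for this covering problem with $K=\lceil\chi W/\eps\rceil$, using the all-ones weights $\mathbf 1$ in place of the bids. Let $Y=\bigcup_C\opt(R(C))$, also computed with weights $\mathbf 1$. Neither $Y$ nor the regions depend on the bids, and by Lemma~\ref{lem:rings},
\[
b(Y)\le W|Y|\le\eps\OPT(\mathbf 1)\le\eps\OPT(b).
\]
Each region $X$ now uses the bids to choose the lightest $S_X\subseteq N^r(X)\setminus Y$ such that $Y\cup S_X$ satisfies all nodes of $X$. The set $S=Y\cup\bigcup_XS_X$ satisfies all nodes, so it is sufficient. We output the feasible set $A(c^S)\subseteq S$.

If $S^*$ is optimal, then $(S^*\cap N^r(X))\setminus Y$ is a candidate for $S_X$. The sets $N^r(X)$ are disjoint, so $\sum_Xb(S_X)\le\OPT(b)$. Hence the output has weight at most $(1+\eps)\OPT(b)$.

Next we show that the output contains each $v\in S_X$. Otherwise $S\setminus\{v\}$ would be sufficient. This set agrees with $Y\cup(S_X\setminus\{v\})$ on $N^r(X)$, so $S_X\setminus\{v\}$ would be a lighter candidate than $S_X$. Thus an agent outside $Y$ is selected exactly when it belongs to some $S_X$, and by $(\ast)$ it still does after lowering its bid. The bid of an agent in $Y$ is never used. So the algorithm is monotone, and Theorem~\ref{thm:HR} applies. The running time is $k\cdot\tO(\log^2 n)$ with $k=O(TW\eps^{-1}\log n)$.
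\end{proof}

\section{Mechanisms with constant overhead}\label{sec:constant}

On general graphs, the transformations above do not preserve sublogarithmic running times. In this section we show that such running times can be preserved under additional assumptions. We treat $\Delta$, $W$, $r$, $\alpha\ge1$ and $\eps$ as constants, and we identify sets with their indicator vectors.

A \emph{relaxation} of a packing problem assigns to each network a compact, convex, downward-closed set $Q\subseteq[0,1]^V$ that contains the feasible sets. Write $q(c)=\max_{y\in Q}c\cdot y$.

\begin{theorem}\label{thm:constant}
Consider an $r$-checkable packing problem on a family of graphs of maximum degree $\Delta$, with a relaxation $Q$. Suppose that for every constant $L$ there are deterministic $O(T)$-round algorithms that, given $c\in\{0,\dots,L\}^V$, compute
\begin{enumerate}[noitemsep,label=(\roman*)]
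\item a point $y\in Q$ with $c\cdot y\ge(1-1/L)\,q(c)$, and
\item a feasible set $x$ with $c\cdot x\ge(1-1/L)\,q(c)/\alpha$.
\end{enumerate}
Then for weights in $\{0,\dots,W\}$ there is an $O(T)$-round mechanism in the trusted LOCAL model that is truthful in expectation and has expected weight at least $\OPT(b)/((1+\eps)\alpha)$. It uses private randomness and $O(1)$ random bits shared by all nodes.
\end{theorem}

If $Q$ is given by a packing linear program with $0/1$ coefficients and constant row and column sums, whose constraints have constant diameter, then (i) takes $O(1)$ rounds~\cite{KMW}. The only assumption is then that the given algorithm is competitive with the linear program. If the problem itself has an approximation scheme, we can take $Q$ to be the convex hull of the feasible sets and $\alpha=1$. For example, weighted matching has a deterministic $O(\log^* n)$-round approximation scheme for constant degrees and weights~\cite{EMR}. With agents on the edges, we get an $O(\log^* n)$-round $(1+\eps)$-approximation that is truthful in expectation.

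Like Lavi and Swamy~\cite{LS}, we write a scaled fractional optimum as an average of feasible sets. In $O(T)$ rounds we can only make the error small on average over the nodes, whereas truthfulness is an exact condition at each node. Each node therefore enforces monotonicity by itself, and we perturb the bids so that the cost of doing so is bounded by the average error.

\subsection{Approximating a monotone rule}

A node $v$ for which $\{v\}$ is infeasible is never selected, and we treat its bid as $0$. Given $b$, let $P$ be the set of nodes with positive bids and $m=|P|$. Put $\beta=\sum_{i=0}^{2r}\Delta^i$. We can greedily pick $m/\beta$ or more nodes of $P$ at pairwise distance more than $2r$. By Lemma~\ref{lem:separated} they form a feasible set, so
\begin{equation}\label{eq:m}
m\le\beta\OPT(b).
\end{equation}
Fix the constants
\[
\gamma=\frac{\eps}{4\beta},\qquad \eta=\frac{\eps}{8\beta W},\qquad \delta=\frac{\eps\eta}{4\alpha\beta W^2},
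\]
and a power of two $L\ge36W/(\gamma\delta^2)$. Let $y(b)$ be the unique maximiser of
\[
f_b(y)=b\cdot y-\tfrac\gamma2\|y\|_2^2
\]
over the points of $Q$ supported on $P$. If $b'$ also has support $P$, then adding the inequalities $f_b(y(b))\ge f_b(y(b'))$ and $f_{b'}(y(b'))\ge f_{b'}(y(b))$ gives $(b-b')\cdot(y(b)-y(b'))\ge0$. Consequently,
\begin{equation}\label{eq:ymono}
y_v(t,b_{-v})\text{ is non-decreasing in }t\in\{1,\dots,W\}.
\end{equation}
We write $d_+$ for the coordinatewise positive part of a vector $d$.

\begin{lemma}\label{lem:average}
There is a deterministic $O(T)$-round algorithm that computes feasible sets $x^1(b),\dots,x^L(b)\subseteq P$ with the following property. If $z(b)$ is their average and $e(b)=(y(b)/\alpha-z(b))_+$, then $\|e(b)\|_1\le\delta m$.
\end{lemma}

\begin{proof}
Let $c\in[0,W]^V$ be supported on $P$. Run algorithm (i) or (ii) on $\lfloor cL/W\rfloor$, and set the output to zero outside $P$. Rounding loses at most $Wm/L$, and so does the factor $1-1/L$, because $q(c)\le Wm$. We obtain a point $u(c)\in Q$ and a feasible set $s(c)$, both supported on $P$, with
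\begin{equation}\label{eq:oracle}
c\cdot u(c)\ge q(c)-2Wm/L,\qquad c\cdot s(c)\ge q(c)/\alpha-2Wm/L.
\end{equation}

We first approximate $y(b)$ by the Frank--Wolfe method~\cite{FW}. Start from $y^0=0$ and set
\[
y^{i+1}=(1-1/L)\,y^i+u(b-\gamma y^i)/L.
\]
The gradient $b-\gamma y^i$ is supported on $P$, and it lies in $[0,W]^V$ since $b\ge1\ge\gamma$ on $P$. Let $\rho_i=f_b(y(b))-f_b(y^i)$. Concavity gives $(b-\gamma y^i)\cdot(y(b)-y^i)\ge\rho_i$. Expanding the quadratic $f_b$ and using~\eqref{eq:oracle}, we get
\[
\rho_{i+1}\le\Bigl(1-\frac1L\Bigr)\rho_i+\frac1L\Bigl(\frac{2Wm}L+\frac m{2L}\Bigr).
\]
As $\rho_0\le Wm$, after $L^2$ steps the gap is at most $Wm\exp(-L)+5Wm/(2L)\le4Wm/L$. Call the resulting point $\hat y$. By strong concavity, $\|\hat y-y(b)\|_2^2\le8Wm/(\gamma L)$.

Next we decompose $a=\hat y/\alpha$ by Blackwell's approachability argument~\cite{blackwell}. Kraft, Fadaei, and Bichler~\cite{KFB} use a similar iteration in the centralised setting. Start from $d^0=0$, and for $i=1,\dots,L$ set
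\[
x^i=s(d^{i-1}_+/L),\qquad d^i=d^{i-1}+a-x^i.
\]
The vector $d^{i-1}_+/L$ lies in $[0,1]^V$ and is supported on $P$. Since $\hat y\in Q$, inequality~\eqref{eq:oracle} gives $d^{i-1}_+\cdot(a-x^i)\le2Wm$. Hence
\[
\|d^i_+\|_2^2\le\|d^{i-1}_++a-x^i\|_2^2\le\|d^{i-1}_+\|_2^2+4Wm+m.
\]
As $a-z(b)=d^L/L$, we have $\|(a-z(b))_+\|_2^2\le5Wm/L$. The two estimates together give
\[
\|e(b)\|_1\le\sqrt m\,\|e(b)\|_2\le(\sqrt8+\sqrt5)\,m\sqrt{W/(\gamma L)}\le\delta m.
\]
All updates are coordinatewise, and there are $L^2+L=O(1)$ calls to the given algorithms.
\end{proof}

\subsection{Algorithm}

Define
\[
\underline z_v(b)=\min\{z_v(t,b_{-v}):b(v)\le t\le W\},
\]
where $t$ ranges over integers. This value is non-decreasing in $b(v)$ and is at most $z_v(b)$. Node $v$ can compute it from its $O(T)$-neighbourhood. The allocation is as follows.
\begin{enumerate}
\item Each node of $P$ independently, with probability $\eta$, replaces its bid by a uniformly random element of $\{1,\dots,W\}$. Call the result $\tilde b$. Its support is still $P$.
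\item Use $\log_2L$ shared bits to draw $i\in\{1,\dots,L\}$ uniformly.
\item Each node $v\in x^i(\tilde b)$ is selected with probability $\underline z_v(\tilde b)/z_v(\tilde b)$.
\end{enumerate}
The output is a subset of a feasible set, so it is feasible. Node $v$ is selected with probability $\E[\underline z_v(\tilde b)]$. Resampling of bids has been used before for other purposes, namely ironing~\cite{HL} and computing payments~\cite{BKS}.

\subsection{Proof of Theorem~\ref{thm:constant}}

\begin{proof}
Fix $v$ and $b_{-v}$, and let $\pi(t)$ be the probability that $v$ is selected when it bids $t$. Then $\pi(0)=0$. For $t\ge1$, the value $\pi(t)$ is $(1-\eta)\E[\underline z_v(t,\tilde b_{-v})]$ plus a term that does not depend on $t$. Thus $\pi$ is non-decreasing. Node $v$ computes $\pi$ from its $O(T)$-neighbourhood. If it is selected, it pays
\[
\frac1{\pi(b(v))}\sum_{t=1}^{b(v)}t\,\bigl(\pi(t)-\pi(t-1)\bigr),
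\]
which is at most its bid. Its expected utility is $\sum_{t=1}^{b(v)}(w(v)-t)(\pi(t)-\pi(t-1))$, and this is maximised by $b(v)=w(v)$. So the mechanism is truthful in expectation, and it runs in $O(T)$ rounds.

It remains to bound the expected weight. By~\eqref{eq:ymono}, each $v\in P$ satisfies
\[
\underline z_v(\tilde b)\ge y_v(\tilde b)/\alpha-\sum_{t=1}^We_v(t,\tilde b_{-v}).
\]
The bid $\tilde b(v)$ is independent of $\tilde b_{-v}$, and takes each value in $\{1,\dots,W\}$ with probability at least $\eta/W$. Therefore the last sum has expectation at most $(W/\eta)\,\E[e_v(\tilde b)]$. Multiply by $b(v)\le W$, add over $P$, and apply Lemma~\ref{lem:average} to get
\[
\E[b\cdot\underline z(\tilde b)]\ge\E[b\cdot y(\tilde b)]/\alpha-W^2\delta m/\eta.
\]
Let $x^*\subseteq P$ be optimal for $b$. From $f_{\tilde b}(y(\tilde b))\ge f_{\tilde b}(x^*)$ we obtain $\tilde b\cdot(y(\tilde b)-x^*)\ge-\gamma m/2$. The entries of $y(\tilde b)-x^*$ lie in $[-1,1]$, and $\E\|b-\tilde b\|_1\le\eta Wm$. Hence
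\[
\E[b\cdot y(\tilde b)]\ge\OPT(b)-(\gamma/2+\eta W)\,m.
\]
By~\eqref{eq:m} and the choice of the constants, we conclude that
\[
\E[b\cdot\underline z(\tilde b)]\ge\Bigl(1-\frac\eps4-\frac\eps4\Bigr)\frac{\OPT(b)}\alpha\ge\frac{\OPT(b)}{(1+\eps)\alpha}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} G.~Aggarwal and J.~D.~Hartline. Knapsack auctions. In \emph{Proc.\ SODA}, 2006.

\bibitem{BKS} M.~Babaioff, R.~D.~Kleinberg, and A.~Slivkins. Truthful mechanisms with implicit payment computation. \emph{Journal of the ACM}, 62(2), 2015.

\bibitem{BLP} M.~Babaioff, R.~Lavi, and E.~Pavlov. Single-value combinatorial auctions and algorithmic implementation in undominated strategies. \emph{Journal of the ACM}, 56(1), 2009.

\bibitem{baker} B.~S.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM}, 41(1), 1994.

\bibitem{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1), 1956.

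\bibitem{BHKK} M.~H.~L.~Bodlaender, M.~M.~Halld\'orsson, C.~Konrad, and F.~Kuhn. Brief announcement: Local independent set approximation. In \emph{Proc.\ PODC}, 2016.

\bibitem{CL} Y.-J.~Chang and Z.~Li. The complexity of distributed approximation of packing and covering integer linear programs. In \emph{Proc.\ PODC}, 2023. arXiv:2305.01324.

\bibitem{CIL} S.~Chawla, N.~Immorlica, and B.~Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067, 2011.

\bibitem{CG} C.~Chekuri and I.~Gamzu. Truthful mechanisms via greedy iterative packing. In \emph{Proc.\ APPROX}, 2009. arXiv:0906.2466.

\bibitem{EMR} G.~Even, M.~Medina, and D.~Ron. Distributed maximum matching in bounded degree graphs. In \emph{Proc.\ ICDCN}, 2015.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.

\bibitem{GG} M.~Ghaffari and C.~Grunau. Near-optimal deterministic network decomposition and ruling set, and improved MIS. In \emph{Proc.\ FOCS}, 2024. arXiv:2410.19516.

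\bibitem{GKM} M.~Ghaffari, F.~Kuhn, and Y.~Maus. On the complexity of local distributed graph problems. In \emph{Proc.\ STOC}, 2017. arXiv:1611.02663.

\bibitem{HL} J.~D.~Hartline and B.~Lucier. Bayesian algorithmic mechanism design. In \emph{Proc.\ STOC}, 2010.

\bibitem{HMV} A.~Hassidim, Y.~Mansour, and S.~Vardi. Local computation mechanism design. arXiv:1311.3939, 2013.

\bibitem{HR} J.~Hirvonen and S.~Ranjbaran. Designing local distributed mechanisms. arXiv:2411.06788, 2024. Version of June 2026.

\bibitem{KFB} D.~Kraft, S.~Fadaei, and M.~Bichler. Fast convex decomposition for truthful social welfare approximation. arXiv:1408.2690, 2014.

\bibitem{KMW} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. The price of being near-sighted. In \emph{Proc.\ SODA}, 2006.

\bibitem{KNMW} F.~Kuhn, T.~Nieberg, T.~Moscibroda, and R.~Wattenhofer. Local approximation schemes for ad hoc and sensor networks. In \emph{Proc.\ DIALM-POMC}, 2005.

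\bibitem{LS} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM}, 58(6), 2011.

\bibitem{linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing}, 21(1), 1992.

\bibitem{LinialSaks} N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13(4), 1993.

\bibitem{myerson} R.~B.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem{NR} N.~Nisan and A.~Ronen. Computationally feasible VCG mechanisms. \emph{Journal of Artificial Intelligence Research}, 29, 2007.

\bibitem{SW} J.~Schneider and R.~Wattenhofer. An optimal maximal independent set algorithm for bounded-independence graphs. \emph{Distributed Computing}, 22, 2010.

\end{thebibliography}

\end{document}
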